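# The price of not knowing the data distribution in preference optimization without exact realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preference optimization can avoid over-optimization in the tabular setting without knowing the distribution $\pi_{\rm data}$ that generated the responses. We determine how far this extends to a general policy class $\Pi$ that contains a policy with concentrability $C$ within KL divergence $\kappa$ of the optimum. Fix the regularization strength and the reward range. If $\pi_{\rm data}$ is known, $N$ comparisons give suboptimality $O(\kappa+C^2\log|\Pi|/N)$. If it is unknown, a term of order $\sqrt{C\kappa|\mathcal X||\mathcal A|/N}$ appears, where $\mathcal X$ and $\mathcal A$ are the prompt and response spaces. We prove this for every learner, even when $|\Pi|=2$, and we give an algorithm that matches the term up to a logarithm. When prompts do not repeat, the term becomes an error floor $\min\{1,C\sqrt{\kappa|\mathcal A|}\}$, which is tight up to constants.

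## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) can over-optimize on responses that the data cover poorly. Pessimistic variants need only one good policy to be covered. The variants of Huang et al. (2024) and Liu et al. (2024) handle general policy classes, but they use information about $\pi_{\rm data}$ and assume that the class contains an exactly optimal policy.

Barla et al. (2026) observe that $\pi_{\rm data}$ is often unavailable, for example when a proprietary model wrote the responses. Their algorithm PEPO does not use it, and their bound is polynomial in $|\mathcal X|$ and $|\mathcal A|$. They propose two further directions: passing to general policy classes, and removing exact realizability. A practical guarantee needs both, because $|\mathcal A|$ is exponential in the response length and no model class is exactly right.

> **Question.** If a small class contains a covered and nearly optimal policy, can one learn a good policy without knowing $\pi_{\rm data}$ and without paying for $|\mathcal X||\mathcal A|$?

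The answer is no, and we quantify the payment.

**Lower bounds.** A class of two policies with approximation error $\kappa$ can require about $C\kappa|\mathcal X||\mathcal A|$ comparisons to reach even constant accuracy (Theorem 3.1). This holds for all learners, including ensembles, reward-based methods and methods whose output lies outside $\Pi$.

**Upper bounds.** A tournament built from derivatives of the DPO objective matches the lower bounds under single-policy coverage (Theorem 4.1). Given $\pi_{\rm data}$, the same tournament has no dependence on $|\mathcal X|$ or $|\mathcal A|$. The gap between the two settings is therefore information-theoretic, and it can be exponential in the response length.

**Paper organization.** Section 2 fixes the setting. Sections 3 and 4 state the lower and upper bounds and outline their proofs. Section 5 discusses earlier work. Complete proofs are in the appendices.

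## 2 Preliminaries

The sets $\mathcal X$ and $\mathcal A$ are finite. An *instance* consists of a prompt distribution $\nu_0$, a policy $\pi_{\rm data}$ and a reward $r^\star:\mathcal X\times\mathcal A\to[0,R_{\max}]$. Write $\Delta_h(x,a,b)=h(x,a)-h(x,b)$ and $\sigma(z)=1/(1+e^{-z})$.

The dataset $\mathcal D$ has $N$ independent triples $(X,A^+,A^-)$. To generate one, draw $X\sim\nu_0$ and two independent responses $a,b\sim\pi_{\rm data}(\cdot|X)$. The response $a$ is the winner $A^+$ with probability $\sigma(\Delta_{r^\star}(X,a,b))$.

The objective is $J_\beta(\pi)=\mathbb E_{\nu_0,\pi}[r^\star]-\beta\,\mathrm{KL}(\pi,\pi_{\rm ref})$, where divergences are averaged over $\nu_0$. Its maximizer is $\pi^\star\propto\pi_{\rm ref}e^{r^\star/\beta}$, and
$$J_\beta(\pi^\star)-J_\beta(\pi)=\beta\,\mathrm{KL}(\pi,\pi^\star).$$
We also use the Hellinger distance,
$$H^2(\pi,\pi')=\mathbb E_{x\sim\nu_0}\sum_a\big(\sqrt{\pi(a|x)}-\sqrt{\pi'(a|x)}\big)^2 .$$
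It obeys the triangle inequality, and $H^2\le\mathrm{KL}$.

Throughout, $0<\beta\le\min\{1,R_{\max}/3\}$. The class $\Pi$ is finite. Its members have the same support as $\pi_{\rm ref}$ and satisfy $|\beta\Delta_{\log\pi/\pi_{\rm ref}}|\le2R_{\max}$ on it. This is the boundedness condition of Barla et al. (2026).

**Definition 2.1.** Let $C\ge2$ and $\kappa\in(0,1]$. An instance is *$(C,\kappa)$-admissible* if some $\bar\pi\in\Pi$ satisfies
$$\mathrm{KL}(\bar\pi,\pi^\star)\le\kappa\qquad\text{and}\qquad\bar\pi(a|x)\le C\,\pi_{\rm data}(a|x)\quad\text{for all }x,a.$$

The first condition says that $\bar\pi$ is $\beta\kappa$-suboptimal. The second is single-policy $L_\infty$ concentrability. A *learner* knows $\pi_{\rm ref},\Pi,\beta,R_{\max},C,\kappa$ and maps $\mathcal D$, possibly at random, to an arbitrary policy $\pi_{\rm out}$.

## 3 The lower bound

**Theorem 3.1.** Let $|\mathcal A|\ge3$ and $N\ge400$, and put
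$$k=\lceil\log_2N\rceil+10,\qquad S=\min\{|\mathcal X|,\lfloor N/k^2\rfloor\},\qquad t=\frac{CS|\mathcal A|}{Nk}.$$
Define $\varepsilon$ in either of the following ways:

- **(a)** $\varepsilon=\min\{1,\ t,\ \sqrt{\kappa t}\}$;
- **(b)** $\varepsilon=\min\{1,\ C\sqrt{\kappa|\mathcal A|}\}$, provided $|\mathcal X|\ge50N^2$.

There exist $\pi_{\rm ref}$ and a class with $|\Pi|=2$ such that, for every learner, some $(C,\kappa)$-admissible instance has
$$\mathbb P\big[J_\beta(\pi^\star)-J_\beta(\pi_{\rm out})\ge c\,\beta\,\varepsilon\big]\ge\tfrac14 .$$
Here $c>0$ is universal. In this instance $\pi^\star$ and both members of $\Pi$ are at most $C\pi_{\rm data}$ everywhere.

For example, take one prompt, $|\mathcal A|=2^{h}$, $C=2$ and $\kappa=2^{-h/2}$. One of two given policies is exponentially close to optimal, and both are covered. Yet every learner suffers suboptimality $\Omega(\beta)$ as long as $Nk\le2^{h/2}$.

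### 3.1 The hard instances

There is an anchor response $a_0$ and a set $U$ of $K$ other responses. In case (a), $K=|\mathcal A|-1$. In case (b), $K=|\mathcal A|-2$, and the remaining response $a_\dagger$ has probability zero under $\pi_{\rm ref}$. With $\theta=10^{-7}\varepsilon$ and $g=\beta\log2$, set
$$\pi_{\rm ref}(a_0|x)=1-\theta,\quad\pi_{\rm ref}(u|x)=\theta/K,\quad r^\star(x,a_0)=2g,\quad r^\star(x,u)=2g+v(x,u)g$$
for $u\in U$, where $v(x,u)\in\{\pm1\}$. The reward of $a_\dagger$ will lie in $\{0,4g\}$, and $4g\le R_{\max}$.

The class is $\Pi=\{\pi_{+1},\pi_{-1}\}$, where $\pi_s$ is the optimal policy for $v\equiv s$. Given $s$, call $(x,u)$ an *exception* if $v(x,u)\ne s$. Let $f_s$ be the fraction of exceptions in $U$, averaged over $\nu_0$.

Exceptions will be rare, so $\pi_s$ will be nearly optimal. However, $\pi_{\rm data}$ will oversample them just enough to cancel the evidence about $s$. A learner who knows $\pi_{\rm data}$ can undo the oversampling. We show that it cannot be undone from the data.

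### 3.2 Outline of the proof

**Step 1: From learning to testing.** Call an instance *$s$-good* if $f_s\le\min\{1/100,\ \kappa/(4\theta)\}$ and
$$\pi_{\rm data}(a_0|x)\ge\frac1C,\qquad\pi_{\rm data}(u|x)\ge\frac{3\theta}{CK}\qquad\text{for all }x\in\mathcal X,\ u\in U.\tag{1}$$

**Lemma 3.2.** An $s$-good instance is admissible and satisfies $\pi^\star,\pi_{\pm1}\le C\pi_{\rm data}$. Suppose that for each $s$ there is a prior under which the instance is $s$-good with probability at least $0.94$. Suppose also that the two induced laws of $\mathcal D$ are within total variation $0.1$. Then every learner has suboptimality at least $\beta\theta/100$ with probability at least $1/4$ on some good instance.

**Step 2: Hiding exceptions from counts.** An oversampled response may reveal itself by appearing often. For (a), we prevent this by drawing the sampling intensities of typical and exceptional responses from measures with equal moments.

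**Lemma 3.3.** Let $0<y<1/(12k)$. There are finite measures $\mu_{\rm typ},\mu_{\rm exc}$ on $[y,k/12]$ with equal moments of orders $1,\dots,k+1$. The mass of $\mu_{\rm typ}$ is at least $1$, the mass of $\mu_{\rm exc}$ is at most $60ky$, and $\int\lambda\,d(\mu_{\rm typ}+\mu_{\rm exc})\le6y$.

**Step 3: Cancelling all comparisons.** For (b), the data compare $U$ with the anchor only with probability of order $\theta/C^2$, so equally rare exceptions cancel these comparisons. Comparisons with $a_\dagger$ are cancelled by varying its reward across prompts, which costs nothing in $\kappa$.

**Lemma 3.4.** In case (b), for each $s$ there is a law for $(\pi_{\rm data}(\cdot|x),r^\star(x,\cdot))$ with three properties:

- Condition (1) holds at $x$.
- There is one exception with probability at most $72\theta/C^2$, and none otherwise.
- The resulting law of a single pair $(A^+,A^-)$ does not depend on $s$.

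Appendix A proves the three lemmas and combines them.

## 4 The algorithm

We split $\mathcal D$ into three folds of size $n=\lfloor N/3\rfloor\ge1$. The first two determine weights, and the third runs a tournament on $\Pi$.

### 4.1 Comparing two policies

For $\pi,\pi'\in\Pi$ let
$$m=\frac{\pi+\pi'}2,\qquad\rho=\frac{\pi-\pi'}{\pi+\pi'}\in[-1,1].$$
The test uses response weights $\omega(x,a)\in[0,C]$, prompt weights $\varphi(x)\in[0,1]$ and thresholds $\tau(x)\in[0,\infty]$. The weights depend on the pair only through $m$, and $\tau$ does not depend on it. Where $m=0$ we set $\rho=\omega=0$, and terms with zero weight are zero.

For $p\in\{\pi,\pi'\}$ define
$$d_p(x,b)=\sum_{a:\ p(a|x)\ge\tau(x)}p(a|x)\,\Delta_\rho(x,a,b)^2 .$$
For a triple $(X,A^+,A^-)$ let
$$\begin{aligned}
Z_1&=\omega(X,A^+)\,\omega(X,A^-)\,\Delta_\rho(X,A^+,A^-)\,\sigma\big(-\beta\Delta_{\log m/\pi_{\rm ref}}(X,A^+,A^-)\big),\\
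Z_2&=\tfrac12\,\omega(X,A^+)\,(d_{\pi'}-d_\pi)(X,A^+)+\tfrac12\,\omega(X,A^-)\,(d_{\pi'}-d_\pi)(X,A^-),\\
Z&=\varphi(X)\Big(\frac\alpha\beta Z_1+Z_2\Big),\qquad\alpha=48e^{2R_{\max}}.
\end{aligned}$$
Up to weights, $Z_1$ is the derivative of the DPO objective at $m$ in the direction of $\pi$. The term $Z_2$ supplies pessimism: it penalizes the policy whose responses have values of $\rho$ far from those seen in the data.

Let $T(\pi,\pi')$ be the average of $Z$ over the third fold, so that $T(\pi,\pi')=-T(\pi',\pi)$. The output is
$$\pi_{\rm out}\in\arg\min_{\pi'\in\Pi}\max_{\pi\in\Pi}T(\pi,\pi').$$

### 4.2 Choosing the weights

Put $\ell=2\log(12N/\delta)$ and $\ell'=2\log(12N|\Pi|/\delta)$. In the first two folds, keep one of the two responses of each triple, chosen by a fair coin. Let $N_i(x)$ and $N_i(x,a)$ be the resulting counts in fold $i$.

**(i) Known $\pi_{\rm data}$.** Take $\omega=\min\{C,2m/\pi_{\rm data}\}$, $\varphi=1$ and $\tau=0$.

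**(ii) Unknown $\pi_{\rm data}$.** For an inflation factor $\gamma\ge16$, take $\varphi=1$ and
$$\widehat\pi(a|x)=\frac{N_1(x,a)+\ell}{N_1(x)+\ell},\qquad\omega=\min\Big\{C,\frac{\gamma m}{\widehat\pi}\Big\},\qquad\tau(x)=\frac{8C\ell}{\gamma(N_1(x)+\ell)}.$$

**(iii) Unknown $\pi_{\rm data}$, normalized per prompt.** Start from (ii). If $N_2(x)<C\ell'$, reset $\varphi(x)=0$ and $\tau(x)=\infty$. Otherwise reset $\varphi(x)=1/(1+\widehat W(x))$, where $\widehat W(x)$ is the average of $\omega(x,\cdot)$ over the responses kept at $x$ in the second fold.

The estimate $\widehat\pi$ is far too large on rare responses, and $\gamma$ compensates for this. Raising $\gamma$ gives more of $\bar\pi$ its due weight, but it also amplifies the approximation error. Balancing the two effects produces the square root in our rates.

### 4.3 Theoretical guarantees

**Theorem 4.1.** Let $\delta\in(0,1)$ and $\varepsilon_{\rm stat}=C^2\log(2|\Pi|/\delta)/(\beta^2N)$. Choose $\gamma$ as in Appendix B.4. On every $(C,\kappa)$-admissible instance, with probability at least $1-\delta$,
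$$J_\beta(\pi^\star)-J_\beta(\pi_{\rm out})\le O\big(R_{\max}e^{4R_{\max}}\big)\cdot(\varepsilon_{\rm stat}+\mathcal E),$$
where $O(\cdot)$ hides a universal constant and
$$\mathcal E=\begin{cases}\kappa&\text{with weights (i)},\\[1mm]
C\kappa+C\sqrt{\kappa|\mathcal A|\min\{1,|\mathcal X|\ell/N\}}&\text{with weights (ii)},\\[1mm]
\kappa+\sqrt{C\kappa|\mathcal X||\mathcal A|\ell/N}+C|\mathcal X|\ell'/N&\text{with weights (iii)}.\end{cases}$$

The proof has three steps. For a pair $(\bar\pi,\pi')$, write $w=\omega\pi_{\rm data}$ and $W(x)=\sum_aw(a|x)$. Call the weights *$(\Gamma,M)$-valid* if:

- **(W1)** $w\le\Gamma m$;
- **(W2)** $w(a|x)\ge\bar\pi(a|x)$ whenever $\bar\pi(a|x)\ge\tau(x)$;
- **(W3)** $\varphi W\le M$, and $\varphi(x)\ge1/(2+2W(x))$ whenever $\tau(x)<\infty$.

None of these conditions asks that $\pi'$ be covered. Let $\varepsilon_\tau=\mathbb E_{\nu_0}\min\{1,|\mathcal A|\tau\}$ and $G=(\alpha C/\beta)^2$.

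**Step 1: The good policy wins in expectation.**

**Lemma 4.2.** Fix $(\Gamma,M)$-valid weights for $(\pi,\pi')=(\bar\pi,\pi')$. There is a number $Q\ge0$ such that
$$\mathbb EZ\ge Q-\alpha M\Gamma\kappa,\qquad\mathbb EZ^2\le2GQ,\qquad|Z|\le G,\qquad H^2(\bar\pi,\pi')\le5Q+8\varepsilon_\tau .$$

**Step 2: From tests to suboptimality.**

**Lemma 4.3.** Suppose the weights are $(\Gamma,M)$-valid for all pairs $(\bar\pi,\pi')$. With probability at least $1-\delta/2$ over the third fold,
$$J_\beta(\pi^\star)-J_\beta(\pi_{\rm out})\le O\big(R_{\max}e^{4R_{\max}}\big)\cdot(M\Gamma\kappa+\varepsilon_\tau+\varepsilon_{\rm stat}).$$

**Step 3: The weights are valid.**

**Lemma 4.4.** With probability at least $1-\delta/2$, the following hold for all pairs $(\bar\pi,\pi')$.

- Weights (i) are $(2,2)$-valid, with $\varepsilon_\tau=0$.
- Weights (ii) are $(4\gamma,C)$-valid, with $\varepsilon_\tau\le(8C|\mathcal A|/\gamma)\min\{1,2|\mathcal X|\ell/n\}$.
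- Weights (iii) are $(4\gamma,2)$-valid, with $\varepsilon_\tau\le16C|\mathcal X||\mathcal A|\ell/(\gamma n)+3C|\mathcal X|\ell'/n$.

### 4.4 Comparison with the lower bound and with PEPO

Fix $\beta$ and $R_{\max}$. The term $\varepsilon_{\rm stat}$ appears whether or not $\pi_{\rm data}$ is known, so we compare the remaining terms.

**Repeated prompts.** Suppose $|\mathcal X|\le N/k^2$ and $\kappa\le t\le1/\kappa$. The lower bound has order $\sqrt{C\kappa|\mathcal X||\mathcal A|/(N\log N)}$. Weights (iii) match it within a factor $O(\log(N/\delta))$, apart from a $1/N$ term that does not involve $|\mathcal A|$. For constant $C$, weights (ii) remove that term and match Theorem 3.1(a) up to logarithms for every $|\mathcal X|$, in the same range of $t$.

**Fresh prompts.** Suppose $|\mathcal X|\ge50N^2$. Every member of $\Pi$ is $3R_{\max}$-suboptimal at worst, so weights (ii) match the floor $\min\{1,C\sqrt{\kappa|\mathcal A|}\}$ up to constants. Knowing $\pi_{\rm data}$ lowers the floor to $O(\kappa)$.

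**PEPO.** Barla et al. (2026) state a fast rate of order $C^\star_\infty|\mathcal X||\mathcal A|^2/N$, where $C^\star_\infty=\max\pi^\star/\pi_{\rm data}$. Our hard instances have $C^\star_\infty\le C$. Hence no extension of PEPO that works without $\pi_{\rm data}$ can replace the tabular factor by a function of $|\Pi|$ while adding an approximation term that depends only on $(\kappa,C)$ and vanishes with $\kappa$.

## 5 Related Work

Single-policy guarantees for preference learning were developed under realizability by Zhu et al. (2023), Zhan et al. (2023), Liu et al. (2024) and Huang et al. (2024). Ji et al. (2026) study the optimal tabular sample complexity of KL-regularized bandits. These works do not address the interaction between approximation error and an unknown $\pi_{\rm data}$.

That knowing propensities can matter in high dimension goes back to Robins and Ritov (1997), whose argument inspires Theorem 3.1(b). The closest quantitative results are those of Ma et al. (2022) for off-policy evaluation and Zeng et al. (2024) for treatment effects with discrete covariates. Their lower bounds concern estimating a scalar with otherwise unrestricted bounded rewards. Ours concerns policy optimization from comparisons, under the promise that one of two given policies is $\kappa$-close to optimal, and it identifies how the rate depends on $\kappa$. Like theirs, it uses Poissonization and moment matching, for which we follow Wu and Yang (2019).

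Amortila et al. (2024) show that misspecification in supremum norm need not be amplified under covariate shift. Lee et al. (2026) give an agnostic lower bound for offline bandits with misspecification averaged under the behavior policy. Our $\kappa$ is instead the suboptimality of a policy, divided by $\beta$, and does not involve $\pi_{\rm data}$.

Selection by robust pairwise tests, and testing through the midpoint of two densities, come from Birgé (2006), Baraud (2011) and Baraud et al. (2017). Clipped importance weights are standard (Ionides, 2008). Measuring coverage through differences of class members follows Xie et al. (2021).

## 6 Conclusions

Not knowing $\pi_{\rm data}$ brings back a $\kappa$ fraction of the tabular dimension. The table shows the terms caused by approximation error, in the regimes of Section 4.4.

| | Repeated prompts | Fresh prompts |
|---|---|---|
| **Known $\pi_{\rm data}$** | $O(\kappa)$ | $O(\kappa)$ |
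| **Unknown $\pi_{\rm data}$** | $\widetilde\Theta\big(\sqrt{C\kappa\lvert\mathcal X\rvert\lvert\mathcal A\rvert/N}\big)$ | $\Theta\big(\min\{1,C\sqrt{\kappa\lvert\mathcal A\rvert}\}\big)$ |

**Remaining gaps.** Our bounds do not match in $\beta$ and $R_{\max}$. We have not determined the logarithmic factor, or the dependence on $C$ between the two regimes.

**Computation and tuning.** The tournament enumerates pairs of policies and uses $C$ and $\kappa$. An efficient, tuning-free method with the same guarantees remains to be found.

## References

- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.
- Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields*, 2011.
- Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
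- A. Barla, E. Nevali, L. Viano, V. Cevher. Provably avoiding over-optimization in Direct Preference Optimization without knowing the data distribution. arXiv:2602.06239, 2026.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- L. Birgé, P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- A. Huang et al. Correcting the mythos of KL-regularization. arXiv:2407.13399, 2024.
- E. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.
- K. Ji, Q. Di, H. Zhao, Q. Zhao, Q. Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
- J. Lee et al. Pointwise or pairwise: when do pairwise losses help reward learning, provably? arXiv:2609.37209, 2026.
- Z. Liu et al. Provably mitigating overoptimization in RLHF. NeurIPS, 2024.
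- C. Ma, B. Zhu, J. Jiao, M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022.
- R. Rafailov et al. Direct preference optimization. NeurIPS, 2023.
- J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- T. Xie et al. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- Z. Zeng, S. Balakrishnan, Y. Han, E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
- W. Zhan et al. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.
- B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. ICML, 2023.

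## A Analysis of the lower bound

### A.1 Proof of Lemma 3.2: from learning to testing

For any $v$, the optimal policy gives $u\in U$ the mass $2^{v(x,u)}\theta/K$ divided by a normalizer that is at least $1-\theta/2$. This is at most $3\theta/K$. Hence (1) implies $\pi^\star,\pi_{\pm1}\le C\pi_{\rm data}$.

Fix $x$. Let $z(u)=(v(x,u)-s)\log2\in\{0,\pm\log4\}$ and $z(a_0)=0$. Then
$$\mathrm{KL}\big(\pi_s(\cdot|x),\pi^\star(\cdot|x)\big)=\log\mathbb E_{\pi_s}e^z-\mathbb E_{\pi_s}z\le\mathbb E_{\pi_s}[e^z-1-z].$$
The integrand is at most $2$ on exceptions and vanishes elsewhere. Since $\pi_s(u|x)\le2\theta/K$, we obtain $\mathrm{KL}(\pi_s,\pi^\star)\le4\theta f_s$. An $s$-good instance is therefore admissible and has $H(\pi_s,\pi^\star)\le0.2\sqrt\theta$.

Summing over $U$ alone gives
$$H(\pi_{+1},\pi_{-1})\ge\sqrt{\frac{2\theta}{1+\theta}}-\sqrt{\frac\theta{2-\theta}}\ge0.6\sqrt\theta .$$
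If $\pi_{\rm out}$ has suboptimality below $\beta\theta/100$, then $H(\pi_{\rm out},\pi^\star)<0.1\sqrt\theta$. On an $s$-good instance this gives $H(\pi_{\rm out},\pi_s)<0.3\sqrt\theta$, so the member of $\Pi$ nearest to $\pi_{\rm out}$ identifies $s$. This is a legitimate test because $\nu_0$ is the same fixed distribution under both of our priors.

Suppose a learner achieved this suboptimality with probability above $3/4$ on every good instance. The test would then be correct with probability above $0.94\cdot3/4>0.7$ under each prior. Total variation $0.1$ limits its average success probability to $0.55$, a contradiction. ∎

### A.2 Proof of Lemma 3.3: matching moments

Let $T_k$ be the Chebyshev polynomial of degree $k$. Let $P$ be $T_k$ transported affinely from $[-1,1]$ to $I=[1/(12k),k/12]$. Let $\lambda_0,\dots,\lambda_k\in I$ be the points where $P$ alternately equals $\pm1$, and let $L_0,\dots,L_k$ be their Lagrange basis.

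Since $y$ lies to the left of $I$, the signs of $L_j(y)$ alternate. Therefore
$$\sum_j|L_j(y)|=|P(y)|\le|P(0)|=T_k\Big(\frac{k^2+1}{k^2-1}\Big)=\cosh\Big(k\log\frac{k+1}{k-1}\Big)\le\cosh(2\log3)<5.$$
Let $\mu_{\rm typ}$ and $\mu_{\rm exc}$ be the positive and negative parts of the signed measure
$$\delta_y-\sum_j\frac{yL_j(y)}{\lambda_j}\,\delta_{\lambda_j}.$$
Its $i$-th moment is $y\big(y^{i-1}-\sum_jL_j(y)\lambda_j^{i-1}\big)$, which vanishes for $1\le i\le k+1$ by interpolation.

The measure $\mu_{\rm typ}$ contains $\delta_y$. The mass of $\mu_{\rm exc}$ is at most $5y\cdot12k$. The two first moments sum to $y+y\sum_j|L_j(y)|\le6y$. ∎

### A.3 Proof of Theorem 3.1(a)

**The priors.** Let $\nu_0$ be uniform on $S$ prompts. At the other prompts, take $v=s$ and any $\pi_{\rm data}$ satisfying (1). Put
$$\Lambda_0=\frac{8N}S\ge8k^2,\qquad y=\frac{6\theta\Lambda_0}{CK}.$$
Since $K\ge2|\mathcal A|/3$, we have $ky\le72\theta/t<1/12$, so Lemma 3.3 applies.

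Independently for each of the $SK$ pairs $(x,u)$, draw $(\Lambda_{x,u},v(x,u))$ from the probability measure proportional to $\mu_{\rm typ}\otimes\delta_s+\mu_{\rm exc}\otimes\delta_{-s}$. Its normalizer is at least $1$. Let $\pi_{\rm data}(\cdot|x)$ be proportional to $\Lambda_0$ at $a_0$ and to $\Lambda_{x,u}$ at $u$.

**The instance is good.** We have $\Lambda_{x,u}\in[y,k/12]$ and $\mathbb E\sum_u\Lambda_{x,u}\le6yK\le\Lambda_0/8$. A Chernoff bound gives
$$\mathbb P\Big[\sum_u\Lambda_{x,u}>\Lambda_0\Big]\le\exp\Big(\frac{12\Lambda_0}k\Big(\frac{e-1}8-1\Big)\Big)\le e^{-48k}.$$
With probability at least $0.99$, this event occurs at no prompt. Then $\pi_{\rm data}(a_0|x)\ge1/2$ and $\pi_{\rm data}(u|x)\ge y/(2\Lambda_0)=3\theta/(CK)$, so (1) holds.

Next, $\mathbb Ef_s\le60ky\le4320\,\theta/t$. By Markov's inequality, $f_s\le10^5\theta/t$ with probability at least $0.95$. Because $\theta\le10^{-7}\min\{t,\sqrt{\kappa t}\}$, this implies $f_s\le1/100$ and $4\theta f_s\le\kappa$.

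**A more informative experiment.** Observe independent counts $J_{x,u}\sim\mathrm{Poi}(\Lambda_{x,u})$ and $J_{x,a_0}\sim\mathrm{Poi}(\Lambda_0)$, together with $v(x,u)$ whenever $J_{x,u}\ge1$. Under either prior, the observations are independent across prompt–response pairs. The anchor counts and $\mathbb P[J_{x,u}=0]$ do not depend on $s$.

The total variation contributed by one pair $(x,u)$ is thus at most
$$\sum_{j\ge1}\Big|\int\frac{e^{-\lambda}\lambda^j}{j!}\,d(\mu_{\rm typ}-\mu_{\rm exc})\Big|\le\sum_{i\ge k+2}\frac{2^i}{i!}\,6y\Big(\frac k{12}\Big)^{i-1}\le12y\sum_{i\ge k+1}\Big(\frac{ek}{6i}\Big)^i\le12y\,2^{-k}.$$
For the first inequality we expanded $e^{-\lambda}$, cancelled the moments of orders $1,\dots,k+1$, and used $\sum_{j=0}^i1/(j!(i-j)!)=2^i/i!$. The sum over all pairs is at most $576\,\theta N2^{-k}/C\le0.01$.

**Simulating the dataset.** Given the instance, the counts at $x$ are those of $\mathrm{Poi}(\Lambda_0+\sum_u\Lambda_{x,u})$ independent draws from $\pi_{\rm data}(\cdot|x)$. List these responses in uniformly random order. Draw $N$ prompts from $\nu_0$, give each the next two responses on its list, and label the pair using the observed rewards.

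This procedure uses only the observations. It can be coupled to agree with a true dataset unless a list runs out. For that to happen, some prompt must be drawn more than $2N/S$ times or have fewer than $\Lambda_0/2=4N/S$ responses. By Chernoff bounds, the probability is at most
$$S\big(e^{-N/(3S)}+e^{-N/S}\big)\le2Ne^{-k^2/3}\le0.01.$$
The two laws of $\mathcal D$ are therefore within total variation $0.03$. Lemma 3.2 gives the claim with $c=10^{-9}$. ∎

### A.4 Proof of Lemma 3.4: cancelling all comparisons

Let $\psi=\sigma-\frac12$, which is odd, increasing, and concave on $[0,\infty)$. Put
$$p_2=\frac{3\theta}C,\qquad p_1=p_2\frac{\psi(3g)}{\psi(g)}\in[p_2,3p_2],\qquad e_i=1-\frac1C-p_i>0.$$
The prompt receives type $i\in\{1,2,3\}$ with probability $q_i$.

- **Types $i=1,2$.** There are no exceptions. The data policy puts $1/C$ on $a_0$, $p_i/K$ on each $u\in U$, and $e_i$ on $a_\dagger$. The reward of $a_\dagger$ is $2g+2sg$ for type 1 and $2g-2sg$ for type 2.
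- **Type 3.** A uniformly random $u^\circ\in U$ is the only exception. The data policy puts $1/2$ on $a_0$, $1/(8K)$ on each $u\ne u^\circ$, and the rest on $u^\circ$. The reward of $a_\dagger$ is $0$.

All types satisfy (1). In type 3, the mass of $u^\circ$ exceeds that of $U\setminus\{u^\circ\}$ by $z=\frac12-\frac{K-1}{4K}\ge\frac14$. Choose the probability vector $(q_1,q_2,q_3)$ so that
$$q_1e_1=q_2e_2,\qquad\frac{q_3z}2=\frac{q_1p_1+q_2p_2}C .$$
These homogeneous equations have a positive solution, which we normalize. It satisfies $q_3\le8p_1/C\le72\theta/C^2$.

The probability that $(A^+,A^-)=(a,b)$ equals $\mathbb E[\pi_{\rm data}(a)\pi_{\rm data}(b)]+2\Psi(a,b)$, where
$$\Psi(a,b)=\mathbb E\big[\pi_{\rm data}(a)\,\pi_{\rm data}(b)\,\psi(r^\star(a)-r^\star(b))\big].$$
The first term does not depend on $s$, so it suffices to show that $\Psi=0$. We compute
$$\begin{aligned}
\Psi(a_0,a_\dagger)&=\frac{s\,\psi(2g)}C\,(q_2e_2-q_1e_1)=0,\\
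\Psi(u,a_\dagger)&=\frac{s\,q_1e_1}K\,\big(p_2\psi(3g)-p_1\psi(g)\big)=0,\\
\Psi(u,a_0)&=\frac{s\,\psi(g)}K\Big(\frac{q_1p_1+q_2p_2}C-\frac{q_3z}2\Big)=0.
\end{aligned}$$
Finally, $\Psi$ is antisymmetric and invariant under permutations of $U$. It therefore vanishes on $U\times U$ and on all remaining pairs. ∎

### A.5 Proof of Theorem 3.1(b)

Let $\nu_0$ be uniform on $\mathcal X$, and apply Lemma 3.4 independently at each prompt. By Markov's inequality and $K\ge|\mathcal A|/3$, with probability at least $0.95$ we have
$$f_s\le\frac{4320\,\theta}{C^2|\mathcal A|}.$$
Since $\theta=10^{-7}\min\{1,C\sqrt{\kappa|\mathcal A|}\}$, the instance is then $s$-good.

Some prompt repeats in $\mathcal D$ with probability at most $N^2/(2|\mathcal X|)\le0.01$. Given distinct prompts, the $N$ response pairs are independent under the prior, and their law does not depend on $s$. The two laws of $\mathcal D$ are thus within total variation $0.01$, and Lemma 3.2 applies. ∎

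## B Analysis of the algorithm

### B.1 Proof of Lemma 4.2: the good policy wins in expectation

Fix $x$ and suppress it from the notation. Define
$$B=\sum_{a,b}w(a)w(b)\Delta_\rho(a,b)^2,\qquad F=\sum_bw(b)d_{\bar\pi}(b),\qquad F'=\sum_bw(b)d_{\pi'}(b).$$
Set $Q=\mathbb E_{\nu_0}[\varphi(B+F+F')]$. Condition (W2) gives $F\le B$.

**A pointwise inequality.** Let $\mathrm{kl}(p,q)=p\log(p/q)-p+q\ge0$. For positive $p,q,z$,
$$(p-z)\log\frac qz=\mathrm{kl}(p,z)+\mathrm{kl}(z,q)-\mathrm{kl}(p,q).$$
Also $\mathrm{kl}(p,z)\ge(p-z)^2/4$ for $p,z\in(0,2]$, because the second derivative in $p$ is $1/p$.

On the support of $m$, put
$$p_a=\frac{\bar\pi(a)}{m(a)}=1+\rho(a),\qquad q_a=\frac{\pi^\star(a)}{m(a)},\qquad\eta_a=\mathrm{kl}(p_a,q_a).$$
Apply the two facts at $a$ and at $b$ with $z=(p_a+p_b)/2$, and add. This gives
$$\Delta_\rho(a,b)\log\frac{q_a}{q_b}\ge\frac14\Delta_\rho(a,b)^2-2(\eta_a+\eta_b).\tag{2}$$
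Note that $\sum_am(a)\eta_a=\kappa_x$, where $\kappa_x=\mathrm{KL}(\bar\pi(\cdot|x),\pi^\star(\cdot|x))$.

**The mean.** Given the two sampled responses $a,b$, the expectation of $Z_1$ over the label is
$$\omega(a)\,\omega(b)\,\Delta_\rho(a,b)\big[\sigma(\Delta_{r^\star}(a,b))-\sigma(\beta\Delta_{\log m/\pi_{\rm ref}}(a,b))\big].$$
The bound $|\beta\Delta_{\log\pi/\pi_{\rm ref}}|\le2R_{\max}$ is preserved under mixtures, so both arguments of $\sigma$ lie in $[-2R_{\max},2R_{\max}]$. Their difference is $\beta\log(q_a/q_b)$. The bracket equals this difference times a slope in $[e^{-2R_{\max}}/4,\,1/4]$. By (2) and (W1),
$$\frac\alpha\beta\mathbb E[Z_1|x]\ge3B-\alpha W\sum_aw(a)\eta_a\ge3B-\alpha W\Gamma\kappa_x .$$
Moreover $\mathbb E[Z_2|x]=F'-F$, and $3B+F'-F\ge B+F+F'$ because $F\le B$. Multiply by $\varphi$, use $\varphi W\le M$, and average over $x$. This yields $\mathbb EZ\ge Q-\alpha M\Gamma\kappa$.

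**The second moment and the range.** Since $\omega\le C$ and $0\le d_p\le4$,
$$\mathbb E[Z_1^2|x]\le C^2B,\qquad\mathbb E[Z_2^2|x]\le4C(F+F').$$
With $\varphi^2\le\varphi$ and $4C\le G$, this gives $\mathbb EZ^2\le2GQ$. Also $|Z|\le2\alpha C^2/\beta+4C\le G$.

**The distance.** Let $V=\sum_am(a)\rho(a)^2\le1$. The squared Hellinger distance at $x$ is at most $\sum_a(\bar\pi-\pi')^2/(\bar\pi+\pi')=2V$.

Because $\sum_am(a)\rho(a)=0$, we have $\sum_am(a)\Delta_\rho(a,b)^2\ge V$ for every $b$. Thresholding removes mass at most $|\mathcal A|\tau$ from each policy. For $|\mathcal A|\tau\le1/4$, it follows that
$$F+F'\ge W\,(2V-8|\mathcal A|\tau).$$
In this case (W2) gives $W\ge3/4$, and then (W3) gives $\varphi W\ge3/14>1/5$. Therefore
$$2V\le5\varphi(F+F')+8\min\{1,|\mathcal A|\tau\}.$$
If $|\mathcal A|\tau>1/4$, the same inequality holds because $V\le1$. Averaging over $x$ completes the proof. ∎

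### B.2 Proof of Lemma 4.3: from tests to suboptimality

Let $\iota=\log(2|\Pi|/\delta)$, and write $Q(\pi')$ for the number in Lemma 4.2. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every $\pi'\in\Pi$ satisfies
$$T(\bar\pi,\pi')\ge Q(\pi')-\alpha M\Gamma\kappa-\sqrt{\frac{4GQ(\pi')\iota}n}-\frac{2G\iota}n\ge\frac{Q(\pi')}2-\xi,$$
where $\xi=\alpha M\Gamma\kappa+4G\iota/n$. By antisymmetry, $\max_\pi T(\pi,\bar\pi)\le\xi$. The definition of $\pi_{\rm out}$ then gives $T(\bar\pi,\pi_{\rm out})\le\xi$, so $Q(\pi_{\rm out})\le4\xi$. Consequently
$$H^2(\pi_{\rm out},\pi^\star)\le2H^2(\pi_{\rm out},\bar\pi)+2\kappa\le40\xi+16\varepsilon_\tau+2\kappa .$$

At each prompt, $\log(\pi_{\rm out}/\pi^\star)$ has oscillation at most $3R_{\max}/\beta$ and is nonpositive somewhere. It is therefore at most $3R_{\max}/\beta$. Lemma B.2 gives
$$\beta\,\mathrm{KL}(\pi_{\rm out},\pi^\star)\le(2\beta+3R_{\max})\,H^2(\pi_{\rm out},\pi^\star).$$
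The claim follows from $\beta\le R_{\max}/3$ and $M,\Gamma\ge1$, which holds for all our weights. ∎

### B.3 Proof of Lemma 4.4: validity of the weights

**Weights (i).** Here $w=\min\{C\pi_{\rm data},2m\}$, so $\bar\pi\le w\le2m$ and $W\le2$.

**Weights (ii).** A response kept by a fair coin has law $\pi_{\rm data}(\cdot|X)$. Apply Lemma B.1 to all the counts $N_1(x)$, $N_1(x,a)$ and $N_2(x)$. Their means sum to $3n\le N$, so the total failure probability is at most $3Ne^{-\ell/2}=\delta/4$. Outside this event,
$$\frac{\pi_{\rm data}(a|x)}4\le\widehat\pi(a|x)\le4\pi_{\rm data}(a|x)+\frac{2\ell}{N_1(x)+\ell}.$$
The left inequality gives (W1) with $\Gamma=4\gamma$.

If $\bar\pi(a|x)\ge\tau(x)$, then $\pi_{\rm data}(a|x)\ge\tau(x)/C$. The right inequality then gives
$$\widehat\pi\le(4+\gamma/4)\,\pi_{\rm data}\le\gamma\pi_{\rm data}/2$$
at $(x,a)$. Hence $w\ge\min\{C\pi_{\rm data},2m\}\ge\bar\pi$, which is (W2).

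Condition (W3) holds because $W\le C$ and $\varphi=1$. The bound on $\varepsilon_\tau$ follows from
$$\sum_x\nu_0(x)\frac\ell{N_1(x)+\ell}\le\min\Big\{1,\frac{2|\mathcal X|\ell}n\Big\}.$$

**Weights (iii).** Conditions (W1) and (W2) carry over. A discarded prompt has $n\nu_0(x)\le2N_2(x)+\ell\le3C\ell'$. Discarding therefore adds at most $3C|\mathcal X|\ell'/n$ to $\varepsilon_\tau$.

Condition on the first fold and on the prompts of the second. For each retained $x$ and each $\pi'$, the variable $N_2(x)\widehat W(x)/C$ is a sum of independent $[0,1]$ variables with mean $N_2(x)W(x)/C$. Apply Lemma B.1 with $\ell'$. The total failure probability is at most $3n|\Pi|e^{-\ell'/2}\le\delta/4$. Otherwise, with $z=C\ell'/N_2(x)\le1$,
$$\tfrac12(W+z)\le\widehat W+z\le2(W+z).$$
Adding $1-z\ge0$ gives $\frac12(1+W)\le1+\widehat W\le2(1+W)$. This is (W3) with $M=2$. ∎

### B.4 Proof of Theorem 4.1

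Combine Lemmas 4.3 and 4.4. For weights (i) the claim is immediate.

For weights (ii), let $D=|\mathcal A|\min\{1,|\mathcal X|\ell/N\}$. Then $M\Gamma\kappa+\varepsilon_\tau=O(C\gamma\kappa+CD/\gamma)$.

For weights (iii), let $D=C|\mathcal X||\mathcal A|\ell/N$. Then $M\Gamma\kappa+\varepsilon_\tau=O(\gamma\kappa+D/\gamma+C|\mathcal X|\ell'/N)$.

In both cases, $\gamma=\max\{16,\sqrt{D/\kappa}\}$ gives the stated bound. ∎

### B.5 Technical results

**Lemma B.1.** Let $Y$ be a sum of independent $[0,1]$ variables with mean $\mu$, and let $\ell\ge1$. Then
$$\tfrac12(\mu+\ell)\le Y+\ell\le2(\mu+\ell)$$
except with probability at most $3\min\{1,\mu\}e^{-\ell/2}$.

*Proof.* We have $\mathbb E[2^Y-1]\le e^\mu-1\le\min\{1,\mu\}e^\mu$ and $2^{2\mu+\ell}-1\ge4^\mu2^{\ell-1}$. Markov's inequality gives $\mathbb P[Y>2\mu+\ell]\le2\min\{1,\mu\}2^{-\ell}$.

The event $Y<(\mu-\ell)/2$ is empty unless $\mu>1$. Its probability is at most $e^{-\ell/2}$, because $\mathbb Ee^{-Y}\le e^{-\mu/2}$. ∎

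**Lemma B.2** (Birgé and Massart, 1998). If probability vectors $p,q$ satisfy $p\le e^Lq$ for some $L\ge0$, then
$$\sum_ap_a\log\frac{p_a}{q_a}\le(2+L)\sum_a\big(\sqrt{p_a}-\sqrt{q_a}\big)^2 .$$
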